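# Data transformation without parameter fitting: A complete language for closed-form functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The method of data transformation discovers a function by applying invertible rules to its examples until a constant remains. This paper studies the reach of the method when computation is exact and the function is analytic near a chosen example. We give twelve rules, acting on three columns of data, that discover every elementary function, and every function obtained by quadratures, near any example where its formula is regular. No rule has a free parameter. For each formula, finitely many transformation sequences serve for all admissible real values of its constants. We also characterize exactly which functions the rules discover.

One rule requests an example at a zero-crossing, and some request of this kind is unavoidable. Suppose that a language computes its constants from a fixed set of examples by elementary operations, and that its rules and patterns have bounded differential order. Then it misses almost all sums of sufficiently many exponentials, however many columns it uses.

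Keywords: Function discovery, data transformation, quadratures, differential algebra

## 1 Introduction

A function discovery system must find both the form of a law and the constants in it. Systems that construct formulas usually search over forms and solve a nonlinear fitting problem for each one. Data transformation, introduced by Wong [19] and developed by Phan and Witten in the system LINUS [11], offers a way to avoid fitting. Its rules take their constants from the examples, so only the order of the rules has to be searched.

Phan and Witten showed that five rules suffice for rational functions, quadratic relations and several transcendental classes. They also suggested that the method subsumes formula construction. This raises the question of whether any finite set of rules can discover all closed-form laws, with arbitrary real constants, without searching for those constants.

We answer the question for exact computation on analytic functions of one variable. There are three results.

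1. With one spare column, twelve parameter-free rules discover every closed-form function near a regular point of its formula. The full class that they discover has an exact description (Theorem 1).
2. The number of steps needed is bounded in terms of the formula alone, whatever its constants may be (Theorem 2).
3. No language of bounded order can achieve this if its constants are computed by elementary operations from examples fixed in advance (Theorem 3).

The third result concerns a design decision in LINUS. On-demand examples were adopted there to keep rules applicable and to control error. They turn out to decide whether a complete language is possible.

Section 2 defines the language and relates it to earlier work. Section 3 explains why one spare column is enough. Section 4 characterizes what the language discovers, and Section 5 treats fixed sets of examples. Proofs are given in the Appendix.

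## 2 Description language and discovery method

### 2.1 The language $\mathcal M$

One example is designated the *anchor*, and we translate the argument so that it lies at $x=0$. A *table* is a triple of real functions of $x$, each meromorphic near $0$. These are its *columns*. A column $v$ is *finite* if it has no pole at the anchor, and $v_0$ then denotes its value there.

A rule acts on an ordered pair $(u,v)$ of columns. The rule $Inv$ exchanges them. Each of the others replaces $v$ as shown in Table 1.

| Rule | New value of $v$ | Condition |
|---|---|---|
| $R$ | $1/v$ | $v\neq0$ |
| $L$ | $\ln(v/v_0)$ | $v$ finite, $v_0\ne0$ |
| $D$ | $dv/du$ | $v$ finite, $u$ non-constant |
| $F$ | $(v-v_0)/(u-u_0)$ | $u,v$ finite, $u$ non-constant |
| $Z$ | $v/(u-c)$ | $c$ is the zero-crossing nearest $u_0$ |
| $E$ | $\exp(v-v_0)$ | $v$ finite |
| $I$ | $\int v\,du$, vanishing at the anchor | $u$ non-constant, $v\,du/dx$ finite |
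| $Tan$ | $\tan(v-v_0)$ | $v$ finite |
| $Atan$ | $\arctan(v-v_0)$ | $v$ finite |
| $P$ | $uv$ | $u\ne0$ |
| $S$ | $v-1$ | none |

Table 1: The rules of $\mathcal M$ other than $Inv$

The rules $Inv$, $R$, $L$, $D$ and $F$ are those of LINUS, with their parameters read at the anchor. The rule $Z$ factors at a zero-crossing, a choice recommended in [11, Section 4.2] for numerical reasons. In $Z$, the column $v$ is viewed as a function of $u$ and continued along the real axis. Ties go to the larger zero. We shall only need $Z$ when $v$ is a polynomial in $u$.

A sequence of rules, each with its pair of columns, *discovers* $f$ if it carries $(x,f,0)$ to a table $(u,0,0)$. Every rule can be undone once the number it read, $v_0$ or $c$, has been recorded. The sequence and its record therefore describe $f$ exactly.

**A formal interpretation**

Columns may be treated as Laurent series in $x$, and the rules preserve convergence. The definitions also make sense for formal series over any real closed field $\Omega$, provided that $Z$ is restricted to polynomials in $u$. We work in $\Omega((x))$ because the proof of Theorem 2 needs this generality. The case of interest is $\Omega=\mathbb R$.

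We write $k_f$ for the field generated over $\mathbb Q$ by the Taylor coefficients of $f$. A *coordinate* is a series with a simple zero at the anchor.

**An illustration**

Let $f=\alpha+\beta e^x+\gamma e^{\lambda x}$, where $\gamma\lambda(\lambda-1)\neq0$. The rules $S,P,E$ turn the spare column into $-1$, $-x$ and $e^{-x}$. The rules $D,P,D,L,D,D$ then take the second column through

$$\beta e^x+\gamma\lambda e^{\lambda x},\quad \beta+\gamma\lambda e^{(\lambda-1)x},\quad \gamma\lambda(\lambda-1)e^{(\lambda-1)x},\quad(\lambda-1)x,\quad\lambda-1,\quad0 .$$

Finally $L,D,D$ clear the spare column. The record contains $\alpha+\beta+\gamma$, $\beta+\gamma\lambda$, $\gamma\lambda(\lambda-1)$ and $\lambda-1$. All four constants have been found without fitting.

### 2.2 Relation to earlier work

The analysis in [11] exhibits classes of expressible functions. Recent discovery systems also use banks of output transformations or changes of variable [6, 7]. Odrzywołek [10] shows that one binary operator suffices for constructing the calculator functions. We know of no earlier completeness theorem for invertible rules whose constants are read from the data.

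Several ideas in the proofs have known sources. Adding a polynomial to one register while restoring the others follows Ben-Or and Cleve [2]. Passing between generating sets by successive additions is familiar from embeddings of affine varieties [17].

Kolchin's primitive element theorem [8], extended by Pogudin [12], gives a single generator for a differential *field*. We need a generator for a differential *ring*, so that no denominators occur. Our argument for separating points is a dimension count of the kind used by Takens [18]. The additional step is to prove integrality, which the differential normalization lemma of [13] does not provide.

The negative result uses Rosenlicht's form [16] of a theorem of Ax [1], together with classical arguments about elementary functions [15]. Functions that cannot be reached through differential equations of bounded order have been studied in [4, 9]. Sums of exponentials *can* be reached in that sense, because all constants are available there. Our obstruction comes from the way constants are obtained.

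## 3 Working with one spare column

A nested formula has many intermediate values, and a table has only three columns. Since every rule is invertible, a column cannot simply be erased. We overcome both difficulties by storing all intermediate values in the derivatives of a single column.

For a coordinate $u$, let $\mathbb Q[u]\{y\}$ denote the ring generated over $\mathbb Q$ by $u$, $y$ and all derivatives of $y$ with respect to $u$. Any member of this ring can be added to the third column.

**Proposition 1** *Let $u$ be a coordinate and let $p\in\mathbb Q[u]\{y\}$. For any $z$, a sequence without $Z$ carries $(u,y,z)$ to $(u,y,z+p)$.*

The next proposition shows that such an addition can merge two columns into one.

**Proposition 2** *Let $u$, $z$ and $a=(a_1,\dots,a_m)$ lie in a differential field of characteristic zero, with $u'=1$.*

*(a) Suppose that $0\ne\sigma\in\mathbb Q[u,a]$ and that $A=\mathbb Q[u,a,1/\sigma]$ is closed under differentiation. Then $A=\mathbb Q[u]\{\sigma^{-d}+p\}$ for some $d\ge1$ and some $p\in\mathbb Q[u,a]$.*

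*(b) Suppose that $A=\mathbb Q[u,a]$ is closed under differentiation and that $z'\in A[z]$. There is a finite-dimensional subspace $V_0\subset A$ with the following property. For every finite-dimensional $V$ with $V_0\subset V\subset A$,*

$$A[z]=\mathbb Q[u]\{z+p\}$$

*for all $p\in V$ outside a proper Zariski-closed subset.*

Call a table $(u,y,0)$ *packed* if $u$ is a coordinate and $\mathbb Q[u]\{y\}$ is a finitely generated $\mathbb Q$-algebra. This algebra is the table's *ring*, and its field of fractions is the table's *field*.

Let $K\subset\Omega((x))$ be a field that contains a coordinate $u$ and is closed under $d/du$. A *step* from $K$ is an extension $K(\theta)$ of one of the following kinds:

- $\theta$ is a constant in $\Omega$;
- $\theta=\int g\,du$, where $g\in K$ is finite;
- $\theta=\exp g$ or $\theta=\tan g$, where $g\in K$ and $g_0=0$.

This notion does not depend on the choice of $u$, and $K(\theta)$ is again closed under $d/du$.

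**Proposition 3**

1. *If $K_0=\mathbb Q(x,f,f',\dots)$ has finite transcendence degree, then $(x,f,0)$ can be carried to a packed table with field $K_0$.*
2. *Two packed tables with the same field can be carried to each other.*
3. *Let $\tau$ be a packed table with field $K$, and let $K(\theta)$ be a step. Some packed table with field $K(\theta)$ can be carried to $\tau$. Unless the step adjoins a constant, $\tau$ can also be carried to that table.*
4. *Let the field $K$ of a packed table contain $x$ and $f$, and let $\gamma\in\Omega$ be algebraic over $k_f$. The table can be carried to a packed table whose field contains $\gamma$ and is generated over $K$ by constants.*

*The rule $Z$ is needed only in part 4, and only if $\gamma\notin k_f$.*

## 4 Analysis of the discovery capability

### 4.1 Expressiveness of $\mathcal M$

Let $k\subset\Omega$ be a field and $G$ a set of series. The *closure under quadratures* $\mathcal Q_k(G)$ is the smallest subfield of $\Omega((x))$ that contains $k$ and $G$ and is closed under these operations:

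- $dv/dw$, for non-constant $w$;
- $\int v\,dw$, vanishing at the anchor, when $v\,dw/dx$ is finite;
- $\exp v$ and $\tan v$, when $v_0=0$.

Logarithms and arctangents arise as integrals.

Proposition 3 supplies only constants that are algebraic over $k_f$, whereas a formula may contain any constants. The following proposition closes this gap.

**Proposition 4** *Let $f\in\Omega[[x]]$, and let $k$ consist of the elements of $\Omega$ that are algebraic over $k_f$. If $\mathcal Q_\Omega(x,f)=\mathcal Q_\Omega(u)$ for some $u$, then $\mathcal Q_k(x,f)=\mathcal Q_k(\tilde u)$ for some $\tilde u$.*

**Theorem 1** *Let $f$ be analytic at the anchor. Some sequence of $\mathcal M$ discovers $f$ if and only if*

$$\mathcal Q_{\mathbb R}(x,f)=\mathcal Q_{\mathbb R}(u)\quad\text{for some series }u .$$

*Some sequence without $Z$ discovers $f$ if and only if the same condition holds with $k_f$ in place of $\mathbb R$.*

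The condition says that the graph of $f$ has a parameter $u$ such that $u$ and $(x,f)$ can each be obtained from the other by quadratures. Taking $u=x$ gives every function obtained from $x$ by quadratures. Taking $u=f-f_0$ gives the analytic local inverses of such functions, for instance Lambert's function. The condition also holds for any LINUS description with a constant pattern whose transformations are regular at the anchor, since those transformations preserve $\mathcal Q_{\mathbb R}$.

### 4.2 Independence from the constants

A *formula* is a finite computation from $x$ and symbols $\theta_1,\dots,\theta_d$. It may use arithmetic, $d/dx$, $\int_0^x$, $\exp(v-v_0)$ and $\tan(v-v_0)$. A value of $\theta$ is *admissible* if no divisor vanishes at the anchor. The formula then defines a function $f_\theta$.

This covers any expression in arithmetic, real powers, exponentials, logarithms, and trigonometric functions and their inverses, provided that each operation is analytic at the anchor values of its arguments. For example, $e^v=e^{v_0}\exp(v-v_0)$ and $\ln v=\ln v_0+\int dv/v$. Likewise $\sin v$ is rational in $\tan((v-v_0)/2)$, $\sin v_0$ and $\cos v_0$. Numbers such as $e^{v_0}$ are treated as further symbols.

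**Theorem 2** *For every formula there is a finite set of sequences of $\mathcal M$ such that, for every admissible $\theta\in\mathbb R^d$, one of them discovers $f_\theta$.*

**Remarks**

With exact operations and an exact test for zero, breadth-first search therefore finds a description of $f_\theta$ at a depth bounded by the formula alone. In particular, the sequences do not conceal a search through rational approximations to the constants. The proof gives no practical bound on that depth.

Theorem 2 treats a polynomial column as defined on the whole axis. For an individual $f$, the zero-crossings can be kept as close to the anchor as desired, by using $q(Nu)$ with a large integer $N$ in place of each polynomial $q(u)$.

## 5 Discovery with a fixed set of examples

It is natural to hope that better rules would make $Z$ unnecessary. To examine this, we allow any rules and any number of columns.

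Fix a countable set $X$ of arguments, with $0\in X$. A table is now a finite list of functions, meromorphic near each point of $X$ and not all constant near $0$. Its *data* are the Laurent coefficients of its columns at the points of $X$. We thus grant exact derivatives of all orders at every given example.

Let $\langle\tau\rangle$ be the smallest subfield of $\mathbb C((x))$ that contains $\mathbb C$ and the columns of $\tau$ and is closed under $dv/du$. A language is *passive of order $r$* if there is a countable set $\kappa\subset\mathbb C$ for which the following hold.

- **(P1)** If a rule carries $\tau$ to $\tau'$, each datum of $\tau'$ can be computed in finitely many operations from $\kappa$ and the data of $\tau$. The operations allowed are arithmetic, complex exponentials and logarithms, and solving polynomial equations of degree at most $r$.
- **(P2)** If a rule carries $\tau$ to $\tau'$, then $\langle\tau,\tau'\rangle$ has transcendence degree at most $r$ over $\langle\tau'\rangle$.
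- **(P3)** If $\tau$ matches a pattern, then $\langle\tau\rangle$ has transcendence degree at most $r$ over $\mathbb C$.

Condition (P2) says that a rule can be undone by solving algebraic differential equations of total order at most $r$. Condition (P3) admits algebraic curves of every degree as patterns.

The LINUS rules are passive of order 1 when their parameters are read at given examples. So is $\mathcal M$ without $Z$, with $X=\{0\}$. Requesting the example at which a *transformed* column takes a specified value is, in general, not passive.

**Theorem 3** *Consider a passive language of order $r$, and let $n\ge\max(5,r+3)$. For almost all $(c,\lambda)\in\mathbb R^{2n}$, no sequence of its rules carries the table consisting of $x$,*

$$f(x)=c_1e^{\lambda_1x}+\dots+c_ne^{\lambda_nx}$$

*and any number of zero columns to a table that matches a pattern.*

**Remarks**

Almost every sum of five exponentials is therefore discovered by $\mathcal M$, but only with the help of $Z$.

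The data do determine $f$, and Prony's method [14] recovers the $\lambda_j$ as roots of a polynomial. The unsolvability of that polynomial does not by itself prove Theorem 3, because a description need not mention the $\lambda_j$. For instance, the parameters of $\sum c_j\ln(1+a_jx)$ have the same symmetry. Yet this function is discovered without $Z$, since its derivative lies in $k_f(x)$.

## 6 Summary

Under exact computation, data transformation can replace both formula construction and parameter fitting for closed-form functions of one variable. Twelve rules and one spare column suffice near any regular example, and the search depth depends only on the form of the law. No passive language of bounded order has this power.

We have not determined whether some finite set of pointwise or differential rules is complete with only two columns. Useful bounds on sequence length, and the behavior of these sequences under noise, also remain open.

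## Appendix

### Proof of Proposition 1

The rule $P$ multiplies one column by another nonzero column, and $R\circ P\circ R$ divides. If the column to be multiplied or divided is zero, nothing need be done.

We first scale a column $v$, other than $u$, by $-1/n$. Multiply it by a power $u^M$ so that it vanishes at the anchor, and apply $S$ $n$ times. The composition $E\circ L$ divides a column by its anchor value, and so yields $1-u^Mv/n$. Apply $S$ and divide by $u^M$. Together with $R$, this gives scaling by every nonzero rational.

Suppose that $p$ involves derivatives of order at most $n$. Replace $y$ by $\tilde y=u^My$, where $M$ is large enough for $\tilde y$ to vanish to order greater than $n$. Then $-p$ is a finite sum of nonzero terms

$$\mu=q\,u^l\prod_{j=0}^n(\tilde y^{(j)})^{e_j},\qquad q\in\mathbb Q,\quad l\in\mathbb Z,\quad e_j\ge0 .$$

The rule $D$ takes the second column through $\tilde y,\dots,\tilde y^{(n)}$. Since these vanish at the anchor, $I$ retraces the steps exactly. During one such round trip we can multiply or divide the third column by $\mu$.

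Dividing by $\mu$, applying $S$ and multiplying by $\mu$ replaces $z$ by $z-\mu$. Do this for each term, and then restore $y$. $\Box$

### Proof of Proposition 2

We treat the two parts together. In (a) put $z=\sigma^{-d}$, with $d$ chosen below. In (b) put $\sigma=1$. Enlarge $a$, if necessary, so that $a_1=1$.

Choose $e\ge0$ so that the derivatives of the $a_i$ and of $1/\sigma$ are polynomials of degree at most $e+1$ in $a$ and $1/\sigma$, with coefficients in $\mathbb Q[u]$. Put

$$N=2m+4,\qquad d=eN+1,\qquad V_0=\operatorname{span}\{u^la_i,\ u^la_i^d : 0\le l\le N,\ 1\le i\le m\}.$$

In (a) take $V=V_0$. Let $p_1,\dots,p_n$ be a basis of $V$, and write $p=\sum c_ip_i$ and $s=z+p$.

The ring to be generated is $B=\mathbb Q[u,a,z]$. In (a) this holds because $1/\sigma=\sigma^{d-1}z$. Since $B$ is closed under differentiation, it suffices to show that, for generic $c\in\mathbb Q^n$, it equals

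$$C=\mathbb Q[u,s,s',\dots,s^{(N)}].$$

We use the following observation. Let $\Delta$ be a linear differential operator of order at most $N$ over $K=\operatorname{Frac}B$. For $0\neq b\in K$, write $\Delta(bh)=\sum_j\beta_jh^{(j)}$. Substituting $h=1,u,\dots,u^N$ gives a triangular system with diagonal entries $l!$. Hence

$$\text{each }\beta_j\text{ is a }\mathbb Q[u]\text{-linear combination of }\Delta(b),\Delta(bu),\dots,\Delta(bu^N). \tag{1}$$

*Step 1: Choice of $c$.* Let $W\subset K^{n+1}$ consist of the vectors $(\Delta z,\Delta p_1,\dots,\Delta p_n)$, where $\Delta$ has order at most $N$. By (1) with $b=1$, the dimension of $W$ is $N+1$. Regard $W$ as a $K$-point of the Grassmannian over $\mathbb Q$, and let $Y$ be its Zariski closure. Then $\dim Y\le\operatorname{trdeg}K\le m+2$.

For a fixed subspace of dimension $N+1$, the set of $c$ such that $(1,c)$ annihilates it is empty or has codimension $N+1$. Since $\dim Y<N+1$, we may exclude a proper closed set of $c$ and assume that $(1,c)$ annihilates no point of $Y$, over any extension of $\mathbb Q$.

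*Step 2: $B$ is integral over $C$.* It suffices to show that every valuation ring $O$ of $K$ that contains $C$ also contains $B$. Write the valuation multiplicatively, so that $O=\{h:|h|\le1\}$. Put $H=\max|a_i|$, and suppose that $H>1$.

In (a) we have $|\sigma^{-d}|=|s-p|\le H^d$, so $|1/\sigma|\le H$. This also holds in (b). The choice of $e$ now gives $|a_i^{(j)}|\le H^{1+ej}$.

Choose $i$ with $|a_i|=H$, and put $b=a_i^d$. The derivative $(1/b)^{(j)}$ is $1/b$ times an integer combination of products $\prod_\nu (a_i^{(j_\nu)}/a_i)$ with $\sum j_\nu=j$. Its size is therefore at most $H^{ej-d}$. Since $s,\dots,s^{(N)}\in O$,

$$|(s/b)^{(j)}|\le H^{eN-d}<1\qquad(0\le j\le N). \tag{2}$$

Normalize $W$ by a Plücker coordinate of largest size. This gives a basis with entries in $O$, whose reduction spans a point of $Y$ over the residue field. By Step 1, some vector in $W\cap O^{n+1}$ has a unit as its product with $(1,c)$. For the corresponding operator, $\Delta(V)\subset O$ and $|\Delta s|=1$.

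By (1), all the $\beta_j$ lie in $O$. Then (2) gives

$$|\Delta s|=\Big|\sum_j\beta_j(s/b)^{(j)}\Big|<1,$$

a contradiction. So every $a_i$ lies in $O$, and so does $z=s-p$.

*Step 3: Separation.* Let $U\subset\mathbb A^{m+2}$ be the algebraic set with coordinate ring $B\otimes\overline{\mathbb Q}$. Consider the map $\Phi=(u,s,\dots,s^{(N)})$ on $U$.

Let $\xi\ne\eta$ be points at which $u$ has the same value $t$. If $a(\xi)=a(\eta)$, then $z$ separates them, and hence so does $s$. Otherwise $a_i(\xi)\ne a_i(\eta)$ for some $i$. Put $h_l=(u-t)^la_i\in V\otimes\overline{\mathbb Q}$. The matrix

$$\big(h_l^{(j)}(\xi)-h_l^{(j)}(\eta)\big)_{0\le j,l\le N}$$

is triangular, with nonzero diagonal entries $l!\,(a_i(\xi)-a_i(\eta))$. Thus $\Phi(\xi)=\Phi(\eta)$ imposes $N+1$ independent affine conditions on $c$. The pairs $(\xi,\eta)$ form a set of dimension at most $2m+4<N+1$. Hence $\Phi$ is injective for generic $c$.

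Next let $\delta$ be a nonzero tangent vector with $\delta u=0$, at a point where $u=t$. If $\delta a=0$, then $\delta s=\delta z\ne0$. Otherwise choose $i$ with $\delta a_i\ne0$. The matrix $(\delta h_l^{(j)})$ is triangular with diagonal entries $l!\,\delta a_i$. Points with tangent vectors also form a set of dimension at most $2m+4$. Hence $\Phi$ is injective on all tangent spaces for generic $c$.

Choose a rational $c$ that meets all these conditions. By Step 2, $\Phi$ is finite. A finite map that is injective on points and on tangent spaces is a closed embedding [5, Theorem 14.9]. Therefore $C\otimes\overline{\mathbb Q}=B\otimes\overline{\mathbb Q}$, and so $C=B$. $\Box$

### Proof of Proposition 3

Let $(u,y,0)$ be packed with ring $A$, and suppose that $d\theta/du\in A[\theta]$. Proposition 2(b) gives $p\in A$ such that $s=\theta+p$ satisfies $\mathbb Q[u]\{s\}=A[\theta]$. By Proposition 1 and $Inv$, each move in

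$$(u,y,\theta)\leftrightarrow(u,y,s)\leftrightarrow(u,s,y)\leftrightarrow(u,s,0) \tag{3}$$

can be made in both directions. The last table is packed with ring $A[\theta]$.

In particular, let $0\ne g\in A$. We can place $g$ in the third column, apply $R$ and use (3). This passes reversibly to a packed table with ring $A[1/g]$. We may therefore assume that any given finite subset of the field lies in the ring.

*Part 1.* Take the least $n$ for which $f^{(n)}$ is algebraic over $\mathbb Q(x,f,\dots,f^{(n-1)})$. Take a polynomial relation of least degree in $f^{(n)}$, and let $\sigma\neq0$ be the value of its partial derivative with respect to $f^{(n)}$. Differentiating the relation shows that $\mathbb Q[x,f,\dots,f^{(n)},1/\sigma]$ is closed under $d/dx$.

Let $s=\sigma^{-d}+p$ be given by Proposition 2(a). Then

$$(x,f,0)\to(x,f,\sigma^d)\to(x,f,\sigma^{-d})\to(x,f,s)\to(x,s,f)\to(x,s,0).$$

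*Part 2.* Let the tables be $(u,y,0)$ and $(\tilde u,\tilde y,0)$, with rings $A$ and $\tilde A$. Finitely generated domains with the same field of fractions have a common localization $B=A[1/g]=\tilde A[1/\tilde g]$. So we may assume that both rings equal $B$.

Apply Proposition 2(b), with $z=0$, to both derivations, using one space $V$ large enough for both. We obtain $s$ with $\mathbb Q[u]\{s\}=\mathbb Q[\tilde u]\{s\}=B$. Then

$$(u,y,0)\to(u,y,s)\to(u,s,y)\to(u,s,\tilde u)\to(\tilde u,s,u)\to(\tilde u,s,\tilde y)\to(\tilde u,\tilde y,s)\to(\tilde u,\tilde y,0).$$

*Part 3.* Suppose that $\theta$ is $\int g\,du$, $\exp g$ or $\tan g$, where we may assume $g\in A$. Then $d\theta/du\in A[\theta]$. The rule $I$, $E$ or $Tan$ carries $(u,y,g)$ to $(u,y,\theta)$, and $D$, $L$ or $Atan$ carries it back. Combine this with Proposition 1 and (3).

If $\theta$ is a constant, then $D$ carries $(u,y,\theta)$ to $(u,y,0)$, and (3) again applies.

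*Part 4.* Let $g\in A$ be finite. Place it in the third column and apply $L\circ E$, which gives $g-g_0$. Subtracting $g$ and changing sign leaves $g_0$, which (3) adjoins to the ring. Taking $g=f^{(j)}$, we can adjoin any finite set of Taylor coefficients. This settles the case $\gamma\in k_f$.

In general we may now assume that $\gamma$ is a root of a polynomial $q(T)=T^n+q_{n-1}T^{n-1}+\cdots$ whose coefficients are constants in $A$. If $n=1$, then $\gamma\in A$. Otherwise place $q(u)$ in the third column. Apply $Z$, which selects a root $c$, and then apply $D$ $n-2$ times. The result is

$$(n-1)!\,u+(n-2)!\,(q_{n-1}+c).$$

Subtraction and rational scaling leave $c$, which (3) adjoins. If $c\ne\gamma$, repeat with $q(T)/(T-c)$. $\Box$

### Proof of Proposition 4

Fix a finite computation of $u$ from $x$ and $f$, and one of $x$ and $f$ from $u$. Write them using constants, ring operations, reciprocals, $d/dx$, $\int dx$, $\exp$ and $\tan$, so that $dv/dw$ becomes $(dv/dx)(dw/dx)^{-1}$.

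Let $B\subset\Omega$ be the $k$-algebra generated by the constants used and by the reciprocals of the leading coefficients of all the series inverted. By induction, every series in the two computations has its coefficients in $B$.

The field $k$ is real closed, and $B$ is finitely generated. The defining equations of $B$ have a solution in $\Omega$. By the Tarski–Seidenberg transfer principle [3, Section 5.2], they have one in $k$. This gives a $k$-homomorphism $\varphi:B\to k$.

Apply $\varphi$ to all coefficients. It commutes with every operation used. It also preserves the side conditions: inverted series remain nonzero, finite series remain finite, and zero anchor values remain zero. Since $\varphi$ fixes $x$ and $f$, we obtain computations over $k$ between $(x,f)$ and $\tilde u=\varphi(u)$. $\Box$

### Proof of Theorem 1

*Necessity.* Each rule and its inverse can be written with the operations defining $\mathcal Q$ and the constants read. So each rule preserves $\mathcal Q_{\mathbb R}$ of the columns. Without $Z$, all columns remain in $k_f((x))$ and all constants read lie in $k_f$. In that case $\mathcal Q_{k_f}$ is preserved too.

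*Sufficiency.* We argue over any real closed $\Omega$. By Proposition 4, we may suppose that $\mathcal Q_k(x,f)=\mathcal Q_k(u)$, with $k$ algebraic over $k_f$. For the second assertion, take $k=k_f$.

The series $u$ is non-constant and lies in $k((x))$. Replacing it by $1/u$ or $u-u_0$, we may assume that it vanishes at the anchor. The field $\Omega((u))$ is closed under the operations defining $\mathcal Q$, so it contains $x$. Hence $u$ is a coordinate.

Let $K_0=\mathbb Q(x,f,f',\dots)$. There are two finite chains of steps, both with constants in $k$. The first leads from $K_0$ to a field $K_1$ containing $u$. The second leads from $\mathbb Q(u)$ to a field $K_2$ containing $K_0$. In particular, $K_0$ has finite transcendence degree.

A step remains a step over a larger field. So the compositum $K_1K_2$ can be reached by steps both from $K_0$ and from $\mathbb Q(u)$.

By part 1 of Proposition 3, carry $(x,f,0)$ to a packed table with field $K_0$. By part 4, adjoin a finite set $\Gamma$ of constants so that the field contains all the constants used in the two chains. By part 3, perform the remaining steps. We reach a packed table with field $K^*=K_1K_2(\Gamma)$.

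The field $K^*$ is also reached by steps from $\mathbb Q(u)$, which is the field of the packed table $(u,0,0)$. Repeated use of part 3 gives a packed table with field $K^*$ that can be carried to $(u,0,0)$. Part 2 joins the two tables. If $k=k_f$, the rule $Z$ has not been used. $\Box$

### Proof of Theorem 2

Admissibility is a first-order condition on $\theta$, because the anchor values of the divisors are rational functions of $\theta$ over $\mathbb Q$.

Let $\Omega$ be any real closed field, and let $\theta\in\Omega^d$ be admissible. Then $f_\theta\in\mathcal Q_\Omega(x)$. The preceding proof gives a sequence $w$ that discovers $f_\theta$ and applies $Z$ only to monic polynomials.

Consider the finitely many series that occur in the formula and in this run of $w$. Let $B\subset\Omega$ be the $\mathbb Q$-algebra generated by:

- the entries of $\theta$;
- the reciprocals of the leading coefficients of these series and of their first derivatives, whenever they are nonzero;
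- the coefficients and selected roots of the polynomials to which $Z$ is applied.

By induction, all the series have their coefficients in $B$.

Let $\varphi$ be a homomorphism from $B$ to a real closed field. Suppose that it sends each selected root to the root that $Z$ selects for the image polynomial. Then $\varphi$ commutes with every rule in the run and preserves its conditions. Hence $w$ discovers $f_{\varphi(\theta)}$.

The algebra $B$ is finitely presented. So the existence of such a $\varphi$ with $\varphi(\theta)=\theta'$ is a first-order condition $\psi(\theta')$ in the language of ordered rings, without parameters. It holds at $\theta'=\theta$.

Thus every admissible point over every real closed field satisfies one of the conditions $\psi$. By the compactness theorem, finitely many of them cover all admissible points. The corresponding sequences form the required set. $\Box$

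### Proof of Theorem 3

Put $\chi(T)=\prod_j(T-\lambda_j)$. Let $k\subset\mathbb C$ be the field of numbers computable, by the operations in (P1), from $\kappa$, $X$, the coefficients of $\chi$, and the values $f^{(j)}(\xi)$ with $\xi\in X$. Every table that can be reached has its data in $k$.

*Step 1: For almost all $(c,\lambda)$, the Galois group of $\chi$ over $k$ contains the alternating group $\mathfrak A_n$.*

Consider holomorphic functions of $(c,\lambda)$ on balls in $\mathbb C^{2n}$ with rational center and radius. Start with the coordinates and the constants in $\kappa\cup X$. Close under restriction, arithmetic, exponentials, and holomorphic branches of logarithms and of roots of monic polynomials. This produces countably many functions. Choose a real point outside the zero sets of those that are not identically zero. Only a null set is excluded.

The germs of these functions at the chosen point form a field on which evaluation is injective. Each operation in (P1) on their values lifts to the same operation on germs. For roots, this holds because an irreducible polynomial has a nonzero discriminant, whose value is then nonzero. We may therefore regard $k$ as a field of germs. The choice of point also makes the $c_j$ nonzero and the $\lambda_j$ linearly independent over $\mathbb Q$.

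Let $\Sigma_0$ be the field of meromorphic functions on $\mathbb C^{2n}$ that are invariant under permutations of the pairs $(c_j,\lambda_j)$. The group of $\chi$ over $\Sigma_0$ is the full symmetric group. Every finitely generated subfield of $k$ lies in a finite tower $\Sigma_{i+1}=\Sigma_i(\alpha)$, where $\alpha$ is an exponential, a logarithm, or a root of a polynomial of degree at most $r$.

Each $\Sigma_i$ is stable under the derivations $\sum_j\lambda_j^l\,\partial/\partial\lambda_j$ and $\sum_j\lambda_j^l\,\partial/\partial c_j$, for $0\le l<n$. Their common constants are $\mathbb C$. Suppose that $\alpha$ is algebraic of degree $m$ over $\Sigma_i$.

- If $\alpha$ is a logarithm, the derivations annihilate $m\alpha-\operatorname{Tr}\alpha$. So $\alpha\in\Sigma_i$.
- If $\alpha$ is an exponential, they annihilate $\alpha^m/\operatorname{Norm}\alpha$. So the extension is cyclic.

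Thus each extension is purely transcendental, or cyclic, or contained in a Galois extension of degree at most $r!<n!/2$.

A purely transcendental extension leaves the group of $\chi$ unchanged. A Galois extension replaces it by a normal subgroup, and the quotient is a quotient of the extension's group. Since $n\ge5$, a normal subgroup that does not contain $\mathfrak A_n$ is trivial. The quotient would then be neither cyclic nor of order at most $r!$. So the group contains $\mathfrak A_n$ throughout the tower, and hence over $k$.

*Step 2: A dichotomy.* The group $G=\operatorname{Aut}(\mathbb C/k)$ acts on $\mathbb C((x))$ through the coefficients. By Step 1, it induces every even permutation of the series $e^{\lambda_jx}$. Put $g_j=e^{(\lambda_j-\lambda_n)x}$ for $j<n$.

Let $M\supset\mathbb C$ be a $G$-stable subfield that contains a non-constant $u$ and is closed under $d/du$. Let $\rho(M)$ be the transcendence degree of $M(g_1,\dots,g_{n-1})$ over $M$. We claim that

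$$\rho(M)=0\quad\text{or}\quad\rho(M)\ge n-2. \tag{4}$$

We use the following consequence of [16, Theorem 1 and Proposition 4].

> Let $M\subset K$ be differential fields, both with constants $\mathbb C$, and let $g_1,\dots,g_\nu\in K$ be nonzero. Suppose that $\sum_j a_jg_j'/g_j\in M$ for $t$ linearly independent vectors $a\in\mathbb C^\nu$. Then either $M(g_1,\dots,g_\nu)$ has transcendence degree at least $t$ over $M$, or some product $\prod g_j^{m_j}$, with $0\ne m\in\mathbb Z^\nu$, is algebraic over $M$.

Apply this with $K=\mathbb C((x))$ and the derivation $d/du$. The sum vanishes whenever $\sum a_j(\lambda_j-\lambda_n)=0$, so we may take $t=n-2$.

If $\rho(M)<n-2$, it follows that the group

$$\Lambda=\Big\{m\in\mathbb Z^n:\ \sum m_j=0,\ \ e^{(\sum m_j\lambda_j)x}\text{ is algebraic over }M\Big\}$$

is nonzero. It is invariant under $\mathfrak A_n$, because $M$ is $G$-stable. Being doubly transitive, $\mathfrak A_n$ acts irreducibly on the sum-zero subspace of $\mathbb Q^n$. Hence $\Lambda$ has rank $n-1$, and every $g_j$ is algebraic over $M$. This proves (4).

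*Step 3: Conclusion.* Suppose that the rules produce tables $\tau_0,\dots,\tau_\ell$, where $\tau_0$ is the initial table and $\tau_\ell$ matches a pattern. Put $M_i=\langle\tau_i,\dots,\tau_\ell\rangle$. Each $M_i$ is $G$-stable, since all the columns have their coefficients in $k$.

The fields $M_{i+1}$ and $\langle\tau_i,\tau_{i+1}\rangle$ are both closed under differentiation with respect to a non-constant column of $\tau_{i+1}$. Their compositum is therefore $M_i$. By (P2), $M_i$ has transcendence degree at most $r$ over $M_{i+1}$. Hence

$$\rho(M_{i+1})\le\rho(M_i)+r .$$

Each $e^{\lambda_jx}$ is a linear combination of derivatives of $f$, so $\rho(M_0)=0$. Since $r<n-2$, induction with (4) gives $\rho(M_\ell)=0$.

However, the $g_j$ are algebraically independent over $\mathbb C$, because their exponents are linearly independent over $\mathbb Q$. So (P3) gives $\rho(M_\ell)\ge n-1-r>0$, a contradiction. $\Box$
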